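\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{Dynamic Feedback Integrators for \\ Nonholonomic Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback integrator keeps a numerical trajectory near the set $\Lambda$ determined by the constraints and the first integrals, but at a fixed step size an error generally remains. This error is removed by a feedback with finitely many internal states. Consider a smooth nonholonomic system with linear constraints for which $\Lambda$ is a compact regular level set, possibly after reduction by a free and proper symmetry. For each $N\ge2$ we construct one $C^N$ vector field, independent of both the scheme and the step size, with the following property. If the internal states start at a prescribed value and the constant step $h$ is small enough for the chosen scheme, then every explicit Runge--Kutta method with at most $N$ stages converges exponentially to $\Lambda$ itself, and every other Runge--Kutta method approaches $\Lambda$ to within $O(h^N)$. The theory is applied to the Suslov problem, where no static Lipschitz feedback achieves this, and to the spinning knife edge, where $\Lambda$ is not compact.
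\end{abstract}

\tableofcontents

\section{Introduction}

Feedback integrators, introduced by Chang, Jim\'enez and Perlmutter \cite{CJP}, move the task of preserving invariants from the numerical scheme to the differential equation. The vector field $X$ is replaced by $X-\nabla V$, where $V\ge 0$ is a first integral that vanishes on the invariant set $\Lambda$ of interest, and the new field is handed to an ordinary solver. Chang and Perlmutter \cite{CP} carried this over to nonholonomic mechanics. They extend the system to $T^*Q$ so that the energy and the constraint momenta are conserved, and they show that extension commutes with reduction on Lie groups and trivial principal bundles. Under a compactness assumption and a condition on the critical points of $V$, they conclude that a one-step method with step $h$ has an attractor $\Lambda_h$ which tends to $\Lambda$ as $h\to0$. Here we make the numerical trajectory converge to $\Lambda$ itself at a fixed step size, with a vector field that is still chosen before the scheme and the step.

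Constraints and first integrals can of course be preserved by changing the scheme. For nonholonomic systems there are the discrete Lagrange--d'Alembert methods \cite{CM,MP} and the recent Lie group methods of \cite{VMB}. For general systems there are projection and discrete gradient methods \cite{HLW,NMQSZ}, as well as explicit corrections applied after each step \cite{ACR,CGW,Ta}. All of these require access to the time-stepping loop, whereas in the feedback approach only the right-hand side may be modified.

The modification of the right-hand side goes back to Baumgarte \cite{Ba}, and the convergence of $\Lambda_h$ to $\Lambda$ is an instance of a theorem of Kloeden and Lorenz \cite{KL}. Since \cite{CP}, feedback integrators have been developed for holonomic constraints \cite{CPV}. Bae and Chang \cite{BC} have shown that small sublevel sets of $V$ are positively invariant for small steps, and have given step-dependent and adaptive gains for the Euler method. These results confine the trajectory to a neighbourhood of $\Lambda$, and no tuning of the gain can do more in general. Indeed, for the Suslov problem and the Euler method, any feedback of gain at most $L$ leaves an error of order at least $h/(1+L)$; see Theorem \ref{thm:static}.

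Our main result, Theorem \ref{thm:main}, is as follows. Suppose that the data are smooth and that $\Lambda$ is a compact regular level set, and fix $N\ge2$. There is an autonomous $C^N$ system
\begin{equation}\label{DFI}
\dot x=F(x,z),\qquad \dot z=S(z),\qquad z(0)=z_0,
\end{equation}
whose exact solutions $x(t)$ near $\Lambda$ are those of $X-\nabla V$. If any Runge--Kutta method of order at least $p$, $1\le p<N$, is applied to \eqref{DFI} with a small constant step $h$ and with $x_0\in\Lambda$, then
\[
\dist(x_k,\Lambda)\le Ch^pe^{-\gamma kh}+Ch^N\qquad\text{for all }k\ge0 .
\]
\emph{For every explicit method with at most $N$ stages, the term $Ch^N$ is absent.} The estimate concerns the computed coordinates $x_k$ themselves, with no post-processing. For these explicit methods, convergence to $\Lambda$ also holds under the assumptions of \cite[Theorem 2.11]{CP} alone, provided the data are smooth. Compactness can moreover be replaced by uniform bounds.

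The variable $z$ is the state of a controller that does not depend on the mechanical system. One part of it has first integrals that are deliberately left unprotected, and their numerical drift identifies the method and the step. Another part is an oscillator whose displacement singles out one stage of the method. With this information $F$ cancels the truncation error. The guiding idea is the internal model principle of Francis and Wonham \cite{FW}. The cancellation to finite order uses the modifying vector fields of Chartier, Hairer and Vilmart \cite{CHV}, in which the method and the step are given in advance. What is new is that one differential equation can recover these data for a whole family of methods and make the cancellation exact. We work in exact arithmetic, the constant $C$ and the admissible steps depend on the method, and the dimension of $z$ grows with $N$. We make no claim of computational efficiency.

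We also need an extension to $T^*Q$ that conserves all first integrals of the nonholonomic system, and not only the energy. We obtain it by parallel transport. It requires no global frame for the constraints, and it commutes with reduction on every principal bundle, including the nontrivial bundles that are left for future work in \cite{CP}. This step is elementary. The connection involved is classical, and related extensions are studied in \cite{Le,Ch}.

Section 2 contains the extension theory. Section 3 constructs the controller and proves the main theorem. Section 4 treats the Suslov problem and the knife edge.

\section{Extension of Nonholonomic Mechanical Systems}

All data in this paper are $C^\infty$ unless another regularity is stated.

\subsection{Nonholonomic Systems on Cotangent Bundles}

Let $Q$ carry a mass metric $m$ with Levi-Civita connection $\nabla$, a potential $\mathcal U$, and a constraint distribution $\mathcal D$ of constant rank. The Hamiltonian is $H=\frac12|p|^2+\mathcal U$. The cotangent bundle is the orthogonal sum of the constraint set $\mathcal C=\mathcal D^\flat$ and the annihilator $\mathcal N$ of $\mathcal D$. Write $p=p^\parallel+p^\perp$ accordingly, and put $\pr(q,p)=(q,p^\parallel)$. The equations of motion are
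\begin{equation}\label{nh}
\dot q=p^\sharp,\qquad (\nabla_{\dot q}\,p+d\mathcal U)^\parallel=0,\qquad p^\perp=0 .
\end{equation}
Let $\nabla^{\mathcal N}$ be a metric connection on $\mathcal N$. The canonical choice is $\nabla$ followed by the projection onto $\mathcal N$. The extended system on $T^*Q$ is
\begin{equation}\label{ext}
\dot q=(p^\parallel)^\sharp,\qquad (\nabla_{\dot q}\,p^\parallel+d\mathcal U)^\parallel=0,\qquad \nabla^{\mathcal N}_{\dot q}\,p^\perp=0 .
\end{equation}

\begin{theorem}\label{thm:ext}
The set $\mathcal C$ is invariant under \eqref{ext}, and the dynamics on it are \eqref{nh}. The functions $|p^\perp|^2$ and $H$ are first integrals of \eqref{ext}, and so is $f\circ\pr$ for every first integral $f$ of \eqref{nh}.
\end{theorem}
\begin{proof}
The first two equations of \eqref{ext} say that $(q,p^\parallel)$ solves \eqref{nh}, so $f\circ\pr$ is conserved. The third says that $p^\perp$ is parallel for a metric connection, so its length is conserved. Finally, $H=H\circ\pr+\frac12|p^\perp|^2$.
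\end{proof}

The function $H\circ\pr$ is the extended Hamiltonian $\tilde H$ of \cite{CP}. If $\mathcal D^\perp$ has a global orthonormal frame $\{e_i\}$, as is assumed there, we may take the connection for which the $e_i^\flat$ are parallel. Each $\langle p,e_i\rangle$ is then conserved as well.

\subsection{Nonholonomic Systems with Symmetry on Principal Bundles}

Let a Lie group $G$ act freely and properly on $Q$, preserving $m$, $\mathcal U$ and $\mathcal D$, and use the canonical $\nabla^{\mathcal N}$. Take a local orthonormal frame $\{e_A\}$, with indices $a,b,c$ for $\mathcal D$ and $i,j$ for $\mathcal D^\perp$. Put $p_A=\langle p,e_A\rangle$ and define
\[
\{p_A,p_B\}=-c_{AB}^C\,p_C,\qquad \Gamma_{AB}^C=\tfrac12\left(c_{AB}^C-c_{BC}^A+c_{CA}^B\right),
\]
where repeated indices are summed. Consider the equations
\begin{equation}\label{frame}
\dot\varphi=p_a\{\varphi,p_a\},\qquad
\dot p_c=-\Gamma_{ab}^c\,p_ap_b-\{\mathcal U,p_c\},\qquad
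\dot p_j=-\Gamma_{ai}^j\,p_ap_i ,
\end{equation}
where $\varphi$ is any function on the base. They involve only the bracket, the Hamiltonian and the constraint. We can therefore also read them on $T^*Q/G$, with a local frame of $TQ/G$ and the reduced bracket, and we call the result the extension of the reduced system.

\begin{theorem}\label{thm:red}
The system \eqref{ext} is $G$-invariant, and its reduction to $T^*Q/G$ is the extension of the reduced system. The conclusions of Theorem \ref{thm:ext} hold on the quotient.
\end{theorem}
\begin{proof}
On $T^*Q$ we have $\{\varphi,p_A\}=e_A\varphi$ and $[e_A,e_B]=c_{AB}^Ce_C$. By the Koszul formula $\nabla_{e_A}e_B=\Gamma_{AB}^Ce_C$, so \eqref{frame} is \eqref{ext} written in the frame. A local frame of $TQ/G$ is an invariant frame over a $G$-invariant open subset of $Q$. In such a frame all coefficients are invariant, and the quotient map is Poisson. Hence \eqref{ext} is invariant and descends to \eqref{frame} on $T^*Q/G$, which in particular does not depend on the frame. Since $\pr$ is equivariant and $|p^\perp|^2$ is invariant, the last assertion follows.
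\end{proof}

\subsection{Extension to Euclidean Space}

Let $X$ be a vector field and $V$ a function on an open set $U\subset\R^n$. We use the following assumptions.
\begin{itemize}
\item[A1.] $V\ge0$, the set $\Lambda=V^{-1}(0)$ is nonempty, and $\nabla V\cdot X=0$.
\item[A2.] For some $c,\delta>0$, the $\delta$-neighbourhood $K_\delta$ of $K=V^{-1}([0,c])$ lies in $U$, and $X$, $V$ and each of their derivatives are bounded on $K_\delta$.
\item[A3.] For each $\epsilon\in(0,c)$, $|\nabla V|$ has a positive lower bound on $V^{-1}([\epsilon,c])$.
\end{itemize}
These hold if A1 holds, $K$ is compact and $V$ has no critical point in $K\setminus\Lambda$, which is the setting of \cite{CJP,CP}. For rates of convergence we add a nondegeneracy condition.
\begin{itemize}
\item[A4.] On $K$ we have $\dist(\cdot,\Lambda)^2\le CV$ and $V\le C|\nabla V|^2$. There is a smooth retraction $\pi:K_\delta\to\Lambda$, each of whose derivatives is bounded.
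\end{itemize}

Embed $\mathcal M=T^*Q/G$ in $\R^n$, where $G$ may be trivial. Let $f$ be a vector of first integrals on $\mathcal C/G$ such that $\Lambda=f^{-1}(0)$ is compact and nonempty. Identify a tubular neighbourhood of $\mathcal M$ with part of the normal bundle, with projection $\varpi$. Let $X$ be the horizontal lift of the extended field by the normal connection, and put
\begin{equation}\label{V}
V=\tfrac12\dist(\cdot,\mathcal M)^2+\tfrac12\left(|p^\perp|^2+|f\circ\pr|^2\right)\circ\varpi .
\end{equation}
Let $U$ be an open neighbourhood of $\Lambda$ that is relatively compact in the tube.

\begin{lemma}\label{lem:V}
If $0$ is a regular value of $f$, then A1--A4 hold for small $c$ and $\delta$. If $\mathcal C/G$ and $f$ are real analytic, then A1--A3 hold for small $c$ and $\delta$, whether or not $0$ is a regular value.
\end{lemma}
\begin{proof}
The normal connection is metric, so A1 follows from Theorems \ref{thm:ext} and \ref{thm:red}. For $c<\min_{\partial U}V$ the set $K$ is compact, which gives A2, and $K$ shrinks to $\Lambda$ as $c\to0$.

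In the regular case $\Lambda$ is a compact submanifold, and the Hessian of $V$ is positive definite in the normal directions. Thus $V$, $|\nabla V|^2$ and $\dist(\cdot,\Lambda)^2$ are comparable near $\Lambda$, and we take for $\pi$ the nearest point projection.

In general, differentiating $V$ along the dilations of the normal fibres and of $p^\perp$ shows that a critical point of $V$ lies in $\mathcal C/G$. It is then a critical point of $|f|^2$. An analytic function $g$ satisfies $|g|^\vartheta\le C|\nabla g|$ near each of its zeros, for some $\vartheta\in(0,1)$ \cite{Lo}. With $g=|f|^2$ and the compactness of $\Lambda$, this gives A3.
\end{proof}

\section{Design of Dynamic Feedback Integrators}

The mechanism is easiest to see for the Euler method. The system $\dot w_1=-w_1$, $\dot w_2=-2w_1^2$ has the first integral $\sigma=w_2-w_1^2$, which vanishes at $w=(1,1)$. Along the Euler trajectory from this point,
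\[
\sigma_k=-\frac{h}{2-h}\left(1-(1-h)^{2k}\right).
\]
The function $\hat h=-2\sigma/(1-\sigma)$ therefore vanishes on the exact solution and tends to $h$ on the numerical one. To keep the rotation $\dot x=\ii x$ on the unit circle of $\mathbb C$, use
\[
\dot x=\Big(\ii\sqrt{1-\hat h^2/4}-\hat h/2+1-|x|^2\Big)x .
\]
When $\hat h=h$ is small, the circle is exactly invariant and attracting for the Euler map. For a general method we have to recover the tableau as well as $h$, and we have to tell the stages apart.

\subsection{Runge--Kutta Methods}

A method is a tableau $\theta=(A,b)$ with $\sum b_i=1$. It acts on a vector field $W$ by
\[
X_i=x+h\sum_ja_{ij}W(X_j),\qquad R_h^W(x)=x+h\sum_ib_iW(X_i),
\]
where the solution $X_i$ near $x$ is meant. It is explicit if $A$ is strictly lower triangular. Put $c_i=\sum_ja_{ij}$. ``Order $p$'' means order at least $p$. Constants may depend on the method, but not on $h$ or on the step number $k$. We write $C_b^\infty$ for the smooth maps that are bounded together with each derivative.

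We recall some facts from \cite{Bu} and \cite[Sections III.1 and IX.9]{HLW}. Let $\tau=[\tau_1,\dots,\tau_r]$ be a rooted tree with $|\tau|$ vertices. Denote by $W[\tau]$ its elementary differential divided by its symmetry factor. Thus $W[\bullet]=W$, and $W[\tau]$ is a positive multiple of $W^{(r)}(W[\tau_1],\dots,W[\tau_r])$. A real function $\alpha$ on trees defines the formal map $x\mapsto x+\sum\alpha(\tau)W[\tau](x)$. These functions form the Butcher group, in which $\alpha\eta$ means $\alpha$ followed by $\eta$. The value of $W$ at the image point has the coefficients $E(\alpha)(\tau)=\prod_l\alpha(\tau_l)$. The stages and the step of a method are the elements
\begin{equation}\label{alpha}
\alpha_i=h\sum_ja_{ij}E(\alpha_j),\qquad \alpha=h\sum_ib_iE(\alpha_i).
\end{equation}

The element $\alpha$ lies on a unique one-parameter subgroup $\alpha^t$, whose coefficients are polynomials in $(t,\theta,h)$. It is the formal flow, over time $th$, of the modified field $W+\sum_{|\tau|\ge2}\beta_\tau W[\tau]$, where $\beta_\tau(\theta,h)=h^{|\tau|-1}\beta_\tau(\theta,1)$. Given a truncation order $q$, write $W^\beta=W+\sum_{2\le|\tau|\le q}\beta_\tau W[\tau]$. Then
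\begin{equation}\label{BEA}
R_h^W=\big(\text{time-$h$ flow of }W^{\beta(\theta,h)}\big)+O(h^{q+1}),
\end{equation}
locally uniformly in $x$, and uniformly when $W$ ranges over a bounded subset of $C_b^\infty$.

The numbers $E(\alpha)(\tau)$ are the values of all monomials at the point $\alpha$. Hence \emph{the series $E(\alpha)$ of distinct elements $\alpha$ are linearly independent}.

Call an explicit tableau \emph{reduced} if the rows of $A$ are distinct and every stage is used, either by a later stage or by $b$. Merging and deleting stages makes any explicit tableau reduced without changing its map. Call a group element explicit if it arises by \eqref{alpha} from an explicit tableau with arbitrary weights. By linear independence and induction, the stages of a reduced tableau are distinct elements. They are recovered from $\alpha$ by expanding it in the series $E(\lambda)$, expanding in turn each $\lambda$ that occurs, and so on. So an explicit element $\alpha$ determines its set of stages $\St(\alpha)$ and, up to numbering, the reduced array $(hA,hb)$.

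An explicit method is \emph{primitive} if $\alpha$ is not of the form $\eta^r$ with $\eta$ explicit and $r\ge2$ an integer. Fix $N\ge2$. Let $\Theta$ be the set of reduced primitive methods with at most $N$ stages, where among the explicit renumberings of a tableau we keep the lexicographically first.

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(a)] A step of size $h$ of an explicit method with at most $N$ stages equals $r$ steps of size $h/r$ of a method in $\Theta$ of the same order, for some fixed $r\ge1$.
\item[(b)] The set $\Theta$ is semialgebraic, and a pair $(\theta,h)\in\Theta\times(0,\infty)$ is determined by the numbers $\beta_\tau(\theta,h)$.
\item[(c)] Each $\theta\in\Theta$ has a stage $j$ with $b_j\ne0$ such that $\alpha_i\ne\alpha^t\alpha_j$ for all $i\ne j$ and all $t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We follow the usual argument for commuting words. Let $\eta=\sum_\lambda b_\lambda E(\lambda)$ be explicit, with distinct $\lambda$ and nonzero $b_\lambda$. Define its height by $\hgt\id=0$ and $\hgt\eta=1+\max\hgt\lambda$. For every $\alpha$,
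\begin{equation}\label{prod}
\alpha\eta=\alpha+\sum_\lambda b_\lambda E(\alpha\lambda).
\end{equation}
If $\alpha$ is explicit, induction on $\hgt\eta$ gives
\[
\hgt(\alpha\eta)=\hgt\alpha+\hgt\eta,\qquad \St(\alpha\eta)=\St(\alpha)\sqcup\alpha\St(\eta).
\]
Indeed, the stages of $\alpha$ have height less than $\hgt\alpha$ and the elements $\alpha\lambda$ do not, so nothing cancels in \eqref{prod}.

Suppose that the explicit elements $\alpha$ and $\eta$ commute and that $1\le\hgt\alpha\le\hgt\eta$. Since $\id\in\St(\alpha)$, we have $\eta\in\St(\eta\alpha)=\St(\alpha\eta)$. By its height $\eta\notin\St(\alpha)$, so $\eta=\alpha\eta'$ with $\eta'$ explicit. By induction, the explicit elements on the one-parameter subgroup of an explicit method are the nonnegative integer powers of the one of least positive height. That element is the only primitive one on the subgroup, and its $r$th power has $r$ times as many stages. This proves (a) and the second assertion of (b). A reduced tableau fails to be primitive exactly when it is a renumbering of the tableau of $r\ge2$ equal steps of a smaller one. So $\Theta$ is semialgebraic by the Tarski--Seidenberg theorem.

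For (c), take $h=1$ and call a stage $j$ isolated if no other stage has the form $\alpha^t\alpha_j$. The first stage $\id$ is isolated, because the other explicit elements $\alpha^t$ have height at least $\hgt\alpha$. If all stages are isolated, we are done since $\sum b_i=1$. Otherwise let $i>1$ be the first stage that is not isolated, say $\alpha_{i'}=\alpha^t\alpha_i$ with $t\ne0$. Choose $j<i$ with $a_{ij}\ne0$. Then $j$ is isolated. By \eqref{prod},
\[
\alpha^{t+1}\alpha_i-\alpha^t\alpha_i=\sum_l\big[(b_l-a_{il})E(\alpha^t\alpha_l)+a_{il}E(\alpha^{t+1}\alpha_l)\big].
\]
The same quantity is obtained with $(i',0)$ in place of $(i,t)$. Since $j$ is isolated, the terms with $l=j$ in the two sums must agree. If $b_j=0$, this reads
\[
a_{ij}\big[E(\alpha^{t+1}\alpha_j)-E(\alpha^t\alpha_j)\big]=a_{i'j}\big[E(\alpha\alpha_j)-E(\alpha_j)\big].
\]
One of $t$ and $t+1$ lies outside $\{0,1\}$, so this contradicts linear independence. Hence $b_j\ne0$.
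\end{proof}

\subsection{Identification of the Method}

The controller is built from a homogeneous variant of Butcher's test equations. Write $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:test}
For each $q\ge1$ there are positive integer weights $\omega_1=1,\omega_2,\dots,\omega_d$ and a vector field $P=P^q$ on $\R^d$ with the following properties. We have $P_1=w_1$. For $\nu\ge2$ we have $P_\nu=\omega_\nu g_\nu$, where $g_\nu$ is a monomial in $w_1,\dots,w_{\nu-1}$ of weight $\omega_\nu$ that is divisible by $w_1$. The vectors $P[\tau](\one)$, $|\tau|\le q$, are linearly independent.
\end{lemma}
\begin{proof}
For $q=1$ take $d=1$. To pass from $q-1$ to $q$, append one coordinate for each product $g_\nu$ of $w_1$ with a monomial of degree less than $q$ in the old variables. The jets of these $g_\nu$ span all $(q-1)$-jets at $\one$. For $\tau=[\tau_1,\dots,\tau_r]$ with $|\tau|\le q$, the new components of $P[\tau](\one)$ are the values of $\omega_\nu g_\nu^{(r)}(\one)$ on a positive multiple of the symmetric product of the old vectors $P[\tau_l](\one)$. Here $0\le r<q$ and $|\tau_l|<q$. A linear relation among the $P[\tau](\one)$ thus gives the same relation among these products. They are distinct monomials in independent vectors, so the relation is trivial.
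\end{proof}

We call $\dot w=-P^q(w)$, $w(0)=\one$, the \emph{recorder} of level $q\ge2$. Its solution is $w_\nu=e^{-\omega_\nu t}$.

\begin{lemma}\label{lem:rec}
The recorder has a polynomial first integral $\sigma:\R^d\to\R^{d-1}$ with $\sigma(\one)=0$ and $\sigma(0,v)=v$. For every method $\theta$ of order $p$ and small $h>0$, the numerical solution converges to an equilibrium $(0,\mu)$, and
\[
|w_k-(0,\mu)|\le Ce^{-kh/2},\qquad|\sigma(w_k)-\mu|\le Ch^pe^{-kh/2}.
\]
For a fixed number of stages, $\mu=\mu^q(\theta,h)$ is a rational function whose denominator equals $1$ at $h=0$, and $\mu^q(\theta,0)=0$. There is a compactly supported smooth map $\hat\beta$, independent of the method, with $\hat\beta(0)=0$ and
\begin{equation}\label{read}
\hat\beta_\tau(\mu^q(\theta,h))=\beta_\tau(\theta,h)+O(h^q),\qquad 2\le|\tau|\le q .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal I_\omega$ be the finite-dimensional space of polynomials that are homogeneous of weight $\omega$ and divisible by $w_1$. The operator $\mathcal L_0=-P\cdot\nabla$ maps homogeneous polynomials of weight $\omega$ into $\mathcal I_\omega$. By the triangular form of $P$, every trajectory converges to a point with $w_1=0$. Hence $\mathcal L_0$ is injective on $\mathcal I_\omega$, and so it is invertible there. For $\nu\ge2$ we obtain a unique first integral $\sigma_\nu\in w_\nu+\mathcal I_{\omega_\nu}$, and $\sigma(\one)=\sigma(0)=0$. The difference $\sigma_\nu-w_\nu$ involves only $w_1$ and variables of lower weight. Thus $\sigma$ is a submersion and $\ker D\sigma(\one)=\R P(\one)$.

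The stage equations are linear in the first component and can then be solved one component at a time. So the numerical map $T$ is polynomial in $w$ and respects the weights. It has the form
\[
T_1=(1-h+O(h^2))w_1,\qquad T_\nu=w_\nu+hw_1\tilde T_\nu(w_1,\dots,w_{\nu-1}),
\]
where the coefficients are polynomials in $(\theta,h)$ divided by powers of $\det(I+hA)$. Induction on $\nu$ gives the convergence of $w_k$ and the first estimate.

The operator $\mathcal L_hu=(u\circ T-u)/h$ also maps into $\mathcal I_\omega$, and it reduces to $\mathcal L_0$ at $h=0$. For small $h$, therefore, $T$ has a unique invariant $\sigma^h_\nu\in w_\nu+\mathcal I_{\omega_\nu}$. Then $\mu=\sigma^h(\one)$, which is rational by Cramer's rule. Since $\mathcal L_h\sigma=O(h^p)$, we have $\sigma-\sigma^h=O(h^p)$. This difference is divisible by $w_1$ and $\sigma^h(w_k)=\mu$, which gives the second estimate.

In the same way, for small $\beta$ the field $(-P)^\beta$ has unique first integrals $\sigma^\beta_\nu\in w_\nu+\mathcal I_{\omega_\nu}$, which are smooth in $\beta$. By \eqref{BEA} we have $\mathcal L_h\sigma^{\beta(\theta,h)}=O(h^q)$, and so $\mu=\sigma^{\beta(\theta,h)}(\one)+O(h^q)$. It remains to show that $\beta\mapsto\sigma^\beta(\one)$ is an immersion at $0$, for then a local left inverse, suitably cut off, serves as $\hat\beta$. The derivative $u$ of $\sigma^\beta$ at $0$ in a direction $\dot\beta$ satisfies
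\[
P\cdot\nabla u=D\sigma\sum_{2\le|\tau|\le q}(-1)^{|\tau|}\dot\beta_\tau P[\tau].
\]
Since $P_\nu(\one)=\omega_\nu$, Euler's identity gives $(P\cdot\nabla u_\nu)(\one)=\omega_\nu u_\nu(\one)$. If $u(\one)=0$, the sum evaluated at $\one$ thus lies in $\R P(\one)$, and $\dot\beta=0$ by Lemma \ref{lem:test}.
\end{proof}

A recorder slowed down to $\dot w=-P^q(w)/r$ has the limit $\mu^q(\theta,h/r)$. Finitely many such recorders identify a method in $\Theta$ without error.

\begin{lemma}\label{lem:ident}
There is a finite set of integer pairs $(q,r)$ such that the list $\mu^*(\theta,h)$ of the values $\mu^q(\theta,h/r)$ is injective on the part of $\Theta\times(0,\infty)$ where its denominators do not vanish.
\end{lemma}
\begin{proof}
Pad all tableaux with zeros to $N$ stages. For every $q\ge2$ and $r\ge1$, clear the denominators in the equation $\mu^q(\theta,h/r)=\mu^q(\theta',h'/r)$. By the Hilbert basis theorem, finitely many of the resulting polynomials in $(\theta,h,\theta',h')$ generate the same ideal as all of them. Take the pairs $(q,r)$ that occur in these generators.

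If $\mu^*(\theta,h)=\mu^*(\theta',h')$, then all the polynomials vanish. For each $q$ the denominators are nonzero when $r$ is large, so \eqref{read} gives
\[
r^{1-|\tau|}\big(\beta_\tau(\theta,h)-\beta_\tau(\theta',h')\big)=O(r^{-q}),\qquad 2\le|\tau|\le q,
\]
as $r\to\infty$. Hence all the $\beta_\tau$ agree, and Lemma \ref{lem:alg}(b) applies.
\end{proof}

\subsection{Identification of a Stage}

A recorder at rest looks the same at every stage, so we add a part that keeps moving. For $P=P^q$ and $\kappa>0$, define the \emph{oscillator} $\dot\zeta=\Omega(\zeta)$, $\zeta(0)=\one$, on $\mathbb C^d=\R^{2d}$ by
\[
\Omega_1=\ii\zeta_1+\kappa(1-|\zeta_1|^2)\zeta_1,\qquad
\Omega_\nu=\ii P_\nu(\zeta)+\kappa(\zeta_1^{\omega_\nu}-\zeta_\nu),\quad \nu\ge2 .
\]
It commutes with the circle action $\zeta_\nu\mapsto e^{\ii\omega_\nu t}\zeta_\nu$, and its solution is the orbit of $\one$. On $\{\zeta_1\ne0\}$ the quotient by this action has the coordinates
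\[
\rho(\zeta)=\big(|\zeta_1|-1,\ (\zeta_\nu\zeta_1^{-\omega_\nu}-1)_{\nu\ge2}\big).
\]
Recall that a Nash map is one that is both analytic and semialgebraic.

\begin{lemma}\label{lem:osc}
There are $q$ and $\kappa,\gamma>0$, depending only on $N$, for which the following hold.
\begin{enumerate}
\item[(a)] For every method of order $p$ and small $h>0$, the numerical map has a fixed point $\rho_*=O(h^p)$ on the quotient, and $|\rho(\zeta_k)-\rho_*|\le Ch^pe^{-\gamma kh}$.
\item[(b)] Let $\rho_i(\theta,h)$ be the value of $\rho$ at stage $i$ of a step that starts above $\rho_*$. Then $\rho_i=O(h)$. For explicit tableaux with a fixed number of stages, $\rho_i$ is a Nash map on an open semialgebraic neighbourhood of $\{h=0\}$.
\item[(c)] Each $\theta\in\Theta$ has a stage $j$ with $b_j\ne0$ such that $\rho_j(\theta,h)\ne\rho_i(\theta,h)$ for all $i\ne j$ and all small $h>0$.
\end{enumerate}
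\end{lemma}
\begin{proof}
For $h=1$ and fixed $i,j$, the numbers $(\alpha_i-\alpha^{c_i-c_j}\alpha_j)(\tau)$ are polynomials in $\theta$. By the Hilbert basis theorem we can choose $q$ such that, for tableaux with at most $N$ stages, they all vanish as soon as those with $|\tau|\le q$ do. For $\kappa=0$ we have $\Omega[\tau](\one)=\ii^{|\tau|}P[\tau](\one)$. These vectors, for $|\tau|\le q$, are independent over $\R$. Fix $\kappa>0$ so small that they remain independent.

The induced field $\bar\Omega$ on the quotient vanishes at $\rho=0$. Its linearization there is block triangular, with eigenvalues $-2\kappa$ and $-\kappa\pm\ii\omega_\nu$. A Runge--Kutta map commutes with linear symmetries, so it induces a map $\rho\mapsto\rho+h\bar\Omega(\rho,\theta,h)$ with $\bar\Omega(\rho,\theta,0)=\bar\Omega(\rho)$. In a norm adapted to the linearization, this is a contraction of a fixed ball with factor $1-\gamma h$ when $h$ is small. It moves $0$ by $O(h^{p+1})$, and (a) follows. For explicit tableaux $\bar\Omega(\rho,\theta,h)$ is Nash. Whenever it is $C^1$-close to $\bar\Omega$ on the ball, $\rho_*$ is its unique zero there and is nondegenerate. The implicit function theorem gives (b).

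For (c), take $j$ from Lemma \ref{lem:alg}(c), let $i\ne j$, and put $t=c_i-c_j$. Choose $\zeta_*=\one+O(h)$ above $\rho_*$. Let $\zeta'$ be its image under the flow of $\Omega^{\beta(\theta,h)}$ over time $th$. This field descends to the quotient. By \eqref{BEA} its time-$h$ flow moves $\rho_*$ by $O(h^{q+1})$, so its value at $\rho_*$ is $O(h^q)$. Hence $\rho(\zeta')=\rho_*+O(h^{q+1})$, and at stage $j$ of the step from $\zeta'$ we have $\rho=\rho_j+O(h^{q+1})$.

The difference between stage $i$ from $\zeta_*$ and stage $j$ from $\zeta'$ is
\[
\sum_{|\tau|\le q}(\alpha_i-\alpha^t\alpha_j)(\tau)\,\Omega[\tau](\zeta_*)+O(h^{q+1})=h^lv+O(h^{l+1}).
\]
By the choice of $t$ and $q$ we have $2\le l\le q$, and $v$ is a nontrivial combination of the $\Omega[\tau](\one)$ with $|\tau|=l$. Thus $v$ does not lie in $\ker D\rho(\one)=\R\,\Omega(\one)$. It follows that $\rho_i-\rho_j=h^lD\rho(\one)v+O(h^{l+1})$ is nonzero for small $h>0$.
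\end{proof}

Collect the first integrals $\sigma$ of the recorders of Lemma \ref{lem:ident} and the function $\rho$ into one \emph{reading} $\xi\in\R^{d'}$. Its limiting value at stage $i$ is
\[
\xi_i(\theta,h)=\big(\mu^*(\theta,h),\rho_i(\theta,h)\big)=O(h).
\]
The inverse of this relation is singular at $\xi=0$. The next lemma shows that the singularity is at most polynomial, with one exponent for all methods in $\Theta$.

Besides Nash stratification and the basic properties of dimension \cite[Chapter 2]{BCR}, we use three facts.
\begin{itemize}
\item[S1.] A Nash submanifold of $\R^{d'}$ is a Nash retract of an open semialgebraic neighbourhood \cite[Section 8.9]{BCR}.
\item[S2.] A closed semialgebraic set is the zero set of a semialgebraic $C^N$ function \cite[Appendix C]{DM}.
\item[S3.] Let $f$ be continuous and semialgebraic on a compact semialgebraic set, and let $g$ be continuous and semialgebraic on $\{f\ne0\}$. Then $f^\ell g$ is bounded for some integer $\ell\ge1$ \cite[Proposition 2.6.4]{BCR}.
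\end{itemize}

\begin{lemma}\label{lem:dec}
There are an integer $\ell$ and a finite partition of $\Theta$ into sets $\Sigma_a$, $a\ge1$, each with a fixed number of stages and an index $j_a$ such that $b_{j_a}\ne0$ on $\Sigma_a$. For each $a$ there are a bounded open set $O_a\subset\R^{d'}\setminus\{0\}$, a smooth map $(\hat\theta_a,\hat h_a):O_a\to\Sigma_a\times(0,1]$, and a $C^N$ function $\chi_a:\R^{d'}\setminus\{0\}\to[0,1]$ supported in $O_a$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\theta\in\Sigma_a$ and let $h>0$ be small. Then $(\hat\theta_a,\hat h_a)(\xi_{j_a}(\theta,h))=(\theta,h)$. Moreover $\chi_{a'}(\xi_i(\theta,h))$ equals $1$ if $(a',i)=(a,j_a)$, and $0$ otherwise.
\item[(b)] On the support of $\chi_a$ we have $\hat h_a^\ell\le C|\xi|$, and the derivatives of $\chi_a,\hat\theta_a,\hat h_a$ of orders $1,\dots,N$ are bounded by $C\hat h_a^{-\ell}$. Here $C$ depends only on $N$.
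\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The partition.} The condition in Lemma \ref{lem:osc}(c) is semialgebraic. So we can partition $\Theta$ into Nash manifolds on each of which the number of stages and the first such $j$ are constant. Call a pair $(\theta,h)$ with $h>0$ admissible if it lies in the domains given by Lemmas \ref{lem:ident} and \ref{lem:osc}(b), if $\mu^*\ne0$, and if $\rho_j\ne\rho_i$ for $i\ne j$. At most one pair has $\mu^*=0$, so for each $\theta$ all small $h$ are admissible. Among admissible pairs, a value $\xi_j(\theta,h)$ is taken at no other pair and at no other stage.

Let $\Sigma$ be one of the manifolds. On the admissible pairs over $\Sigma$, the map $\xi_j$ is injective. By the constant rank theorem, the set where it is not an immersion has empty interior, and so has dimension at most $\dim\Sigma$. The points $\theta$ over which this set is infinite therefore form a set of dimension less than $\dim\Sigma$. Remove the closure of that set from $\Sigma$, partition what was removed, and repeat. After finitely many rounds, $\xi_j$ is an immersion over each piece for all $h$ up to a positive semialgebraic threshold. One more subdivision makes the threshold continuous. We obtain Nash manifolds $\Sigma_a$ and continuous semialgebraic functions $h_a>0$ such that, for $0<h\le h_a(\theta)$, the pair is admissible and $\xi_{j_a}$ is an immersion there.

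\emph{The inverse.} Put
\[
\epsilon_a(\theta)=\min\big\{(1+|\theta|)^{-1},\ \dist(\theta,\overline{\Sigma}_a\setminus\Sigma_a)\big\},\qquad
\lambda(\theta,h)=h+\max_i|\xi_i(\theta,h)| .
\]
The function $\epsilon_a$ is positive on $\Sigma_a$, and the sets $\{\epsilon_a\ge\epsilon\}$, $\epsilon>0$, are compact. Let
\[
B_a=\{(\theta,h):\ \theta\in\Sigma_a,\ 0<h\le h_a(\theta),\ \lambda(\theta,h)\le\epsilon_a(\theta)\}.
\]
Define $B_a^\circ$ with strict inequalities, and $B_a'$ with both upper bounds halved. For each $\theta\in\Sigma_a$, the set $B'_a$ contains $(\theta,h)$ for all small $h>0$. In $B_a$ and in $B_a'$ the sets $\{\lambda\ge\epsilon\}$ are compact, because $\lambda$ vanishes at $h=0$. Hence each $\xi_i$ maps $B_a$ and $B'_a$ properly into $\R^{d'}\setminus\{0\}$, and $h\to0$ whenever $\xi_i\to0$ on $B_a$.

In particular, $\xi_{j_a}$ embeds $B_a^\circ$ as a Nash submanifold. Let $\varrho$ be a retraction onto it as in S1, and put $(\hat\theta_a,\hat h_a)=\xi_{j_a}^{-1}\circ\varrho$. Let $O_a$ be the set where $|\varrho(\xi)-\xi|<|\xi|/2$, with the sets $\xi_i(B'_{a'})$, $(a',i)\ne(a,j_a)$, removed. These sets are closed in $\R^{d'}\setminus\{0\}$ and do not meet the closed set $C_a=\xi_{j_a}(B_a')$. So $O_a$ is an open neighbourhood of $C_a$. It is bounded because $|\varrho|\le1$, and $\hat h_a\to0$ as $\xi\to0$ in $O_a$.

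\emph{The cutoff.} By S2, choose semialgebraic $C^N$ functions $f_1$ and $f_2$ with the zero sets
\[
\{\xi:\ \dist(\xi,\R^{d'}\setminus O_a)\le\dist(\xi,C_a)\}\qquad\text{and}\qquad C_a\cup\{0\},
\]
respectively. Then $\chi_a=f_1^2/(f_1^2+f_2^2)$ is supported in $O_a$ and satisfies (a). Its support together with $0$ is compact, and $\hat h_a$ extends continuously to this set with $\hat h_a(0)=0$. Apply S3 with $f=\hat h_a$, taking for $g$ the sum of $1/|\xi|$ and the norms of the derivatives in question. This gives (b).
\end{proof}

\subsection{Cancellation of the Truncation Error}

Put $M=\ell(2N+1)+N+1$. The \emph{controller} $\dot z=S(z)$, $z(0)=z_0$, consists of the recorders of Lemma \ref{lem:ident}, the oscillator, and one more recorder of level $M$, whose first integral we denote by $\sigma^M$. It is polynomial and depends only on $N$. We consider it on $Z=\{\zeta_1\ne0\}$. Its exact solution is bounded, and $\xi$ and $\sigma^M$ vanish along it.

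\begin{theorem}\label{thm:real}
Let $Y\in C_b^\infty$ be a vector field on $\R^n$ with flow $\phi_t$. For small $|h|$ let $\Psi_h(x)=\phi_h(x)+h^{M+1}\tilde\Psi(x,h)$, with $\tilde\Psi\in C_b^\infty$. Then there are $\gamma>0$ and a $C^N$ map $F:\R^n\times Z\to\R^n$ with $F(\cdot,z(t))=Y$, such that the following holds. For every method of order $p$, $1\le p<N$, and all small $h>0$, every numerical solution of \eqref{DFI} satisfies
\begin{equation}\label{track}
|x_{k+1}-\Psi_h(x_k)|\le Ch^{p+1}e^{-\gamma kh}+Ch^{N+1},\qquad k\ge0 .
\end{equation}
For methods in $\Theta$ the last term is absent.
\end{theorem}
\begin{proof}
\emph{Cancellation to order $M$.} Use the truncation order $M$, and define
\[
Y_0=Y,\qquad Y_{r+1}=Y-\sum_{2\le|\tau|\le M}\beta_\tau Y_r[\tau].
\]
These fields are polynomials in $\beta$ with coefficients in $C_b^\infty$. By induction,
\[
(Y_r)^\beta-Y=Y_r-Y_{r+1}=O(|\beta|^{r+1}).
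\]
Let $F_0(x,\sigma^M)$ be $Y_M(x)$ evaluated at $\beta=\hat\beta(\sigma^M)$, and put $W=F_0(\cdot,\mu^M(\theta,h))$. By \eqref{read} and $\beta(\theta,h)=O(h)$, we have $W^{\beta(\theta,h)}=Y+O(h^M)$. So \eqref{BEA} gives, for every method,
\begin{equation}\label{orderM}
R_h^W=\Psi_h+O(h^{M+1}).
\end{equation}

\emph{Cancellation of the remainder.} Fix $a$, write $j=j_a$, and let $\theta$ range over the open set of all explicit tableaux of the size of $\Sigma_a$ with $b_j\ne0$. Perform a step for $W$, but add a vector $u$ to the slope at stage $j$. The result is $x+h\Phi(x,u)$, where $\partial_u\Phi=b_jI+O(h)$ uniformly in $x$ and $u$. For small $|h|$ there is thus a unique $u=u(x,\theta,h)$ with $\Phi(x,u)=(\Psi_h(x)-x)/h$. By \eqref{orderM}, $u=O(h^M)$.

The stage point $X_j(x)$ does not depend on $u$, because the method is explicit. The map $x\mapsto X_j(x)$ is uniformly $C^1$-close to the identity, so it is a diffeomorphism of $\R^n$. By Taylor's formula in $h$,
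\[
u(X_j^{-1}(x),\theta,h)=h^M\tilde g(x,\theta,h).
\]
Here $\tilde g$ is smooth for $(\theta,h)$ in a neighbourhood of $\{h=0\}$, and each of its derivatives is bounded in $x$, locally uniformly in $(\theta,h)$.

Choose a smooth function $\eta(\theta)\in(0,1]$ whose derivatives up to order $N$ are bounded by $1$. Choose it so small that, for $0<h\le\eta(\theta)$, the map $\tilde g$ is defined and its derivatives of orders $0,\dots,N$ are bounded by $1/h$. A sum of sufficiently small multiples of the members of a partition of unity will do. Let $\psi$ be smooth, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$, and put
\[
g_a(x,\theta,h)=h^M\,\psi(h/\eta(\theta))\,\tilde g(x,\theta,h),\qquad h>0 ,
\]
extended by zero. The derivatives of order $r\le N$ of $\psi(h/\eta)$ are $O(h^{-r})$ uniformly in $\theta$. So the derivatives of $g_a$ up to order $N$ are $O(h^{M-N-1})$, uniformly in both $x$ and $\theta$. Define
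\[
F_a(x,\xi)=\chi_a(\xi)\,g_a\big(x,\hat\theta_a(\xi),\hat h_a(\xi)\big)
\]
for $\xi\in O_a$, and $F_a=0$ otherwise. By Lemma \ref{lem:dec}(b) and the chain rule, the derivatives of $F_a$ of orders $0,\dots,N$ are bounded for $\xi\ne0$ by
\begin{equation}\label{small}
C\hat h_a^{\,M-N-1-\ell N}=C\hat h_a^{\,\ell(N+1)}\le C'|\xi|^{N+1}.
\end{equation}
Hence $F_a$ is $C^N$ across $\xi=0$, with bounded derivatives. We set
\[
F(x,z)=F_0(x,\sigma^M(z))+\sum_{a\ge1}F_a(x,\xi(z)).
\]
Clearly $F(\cdot,z(t))=Y$.

\emph{The limiting step.} Let $z^*$ be a controller state in which the recorders are at their limits and $\rho=\rho_*$. In a step from $(x,z^*)$, we have $\sigma^M=\mu^M(\theta,h)$ and $\xi=\xi_i(\theta,h)$ at stage $i$. So the $x$-component $\Psi_h^*(x)$ of the result does not depend on the phase of the oscillator. For any method, \eqref{orderM}, \eqref{small} and $\xi_i=O(h)$ give $\Psi_h^*=\Psi_h+O(h^{N+1})$. If $\theta\in\Sigma_a$ and $h$ is small, then by Lemma \ref{lem:dec}(a) the sum in $F$ contributes $u(x,\theta,h)$ at stage $j_a$ and nothing at the other stages. In this case $\Psi_h^*=\Psi_h$.

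\emph{The transient.} Let $z_k^*$ be the limiting state in which $\zeta_1$ has the same argument as in $z_k$. By Lemmas \ref{lem:rec} and \ref{lem:osc}(a), there is $\gamma>0$, depending only on $N$, such that
\[
|z_k-z_k^*|\le Ce^{-\gamma kh},\qquad
|(\sigma^M,\xi)(z_k)-(\sigma^M,\xi)(z_k^*)|\le Ch^pe^{-\gamma kh}.
\]
The segments from $z_k$ to $z_k^*$ lie in a fixed compact subset of $Z$. We compare the steps from $(x_k,z_k)$ and $(x_k,z_k^*)$ by writing each as the exact flow plus the local error.

Along the exact flow, the first integrals are constant and $\dot\rho=\bar\Omega(\rho)$, while $F$ is a Lipschitz function of $(x,\sigma^M,\xi)$. So the $x$-components of the two exact flows differ by at most $Ch^{p+1}e^{-\gamma kh}$ at time $h$. The derivative of the local error with respect to the initial point is the local error of the same method for the variational equation. That equation is $C^p$ since $p<N$, with bounds uniform in $x$, so this derivative is $O(h^{p+1})$. The two local errors therefore also differ by at most $Ch^{p+1}e^{-\gamma kh}$. This bounds $|x_{k+1}-\Psi_h^*(x_k)|$, and \eqref{track} follows.
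\end{proof}

\subsection{Convergence to the Invariant Set}

\begin{theorem}\label{thm:main}
Let $X$ and $V$ be smooth and satisfy A1--A3, and let $N\ge2$. There are a $C^N$ map $F:\R^n\times Z\to\R^n$ with $F(x,z(t))=X(x)-\nabla V(x)$ for $x\in K$, and a number $\gamma>0$, such that the following holds.

For every Runge--Kutta method of order at least $p$, $1\le p<N$, there are $C,h_0>0$ such that, for $0<h<h_0$ and $x_0\in K$, the numerical solution of \eqref{DFI} with constant step $h$ has these properties.
\begin{enumerate}
\item[(a)] The points $x_k$ lie in $K$ for all $k\ge0$.
\item[(b)] If the method is explicit with at most $N$ stages, then $V(x_k)\to0$ as $k\to\infty$.
\item[(c)] If A4 holds, then for all $k\ge0$
\[
\dist(x_k,\Lambda)\le C\big(\dist(x_0,\Lambda)+h^p\big)e^{-\gamma kh}+Ch^N ,
\]
and the term $Ch^N$ is absent if the method is explicit with at most $N$ stages.
\end{enumerate}
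\end{theorem}
\begin{proof}
Mollifying the indicator function of $K_{\delta/2}$ gives $\psi_0\in C_b^\infty$ that equals $1$ on $K_{\delta/3}$ and is supported in $K_{2\delta/3}$. Put $Y=\psi_0(X-\nabla V)$. Near $K$ its flow $\phi_t$ satisfies $\dot V=-|\nabla V|^2$, so $K$ is positively invariant and $\Lambda$ is invariant. By Lemma \ref{lem:alg}(a), it suffices to prove the assertions on explicit methods for methods in $\Theta$.

Suppose first that A4 fails. Apply Theorem \ref{thm:real} with $\Psi_h=\phi_h$. Let $\lambda_\epsilon>0$ be a lower bound for $|\nabla V|^2$ on $V^{-1}([\epsilon,c])$. If $x_k\in K$, then
\[
V(x_{k+1})\le\max\{\epsilon,\ V(x_k)-h\lambda_\epsilon\}+r_k ,
\]
where $r_k\le Ch^2$ by \eqref{track}. The choice $\epsilon=c/2$ gives (a) for small $h$. For a method in $\Theta$ we have $r_k\to0$ at fixed $h$. So for every $\epsilon$ and all large $k$,
\[
V(x_{k+1})\le\max\{2\epsilon,\ V(x_k)-h\lambda_\epsilon/2\}.
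\]
Hence $\limsup V(x_k)\le2\epsilon$, which proves (b).

Now suppose that A4 holds. Let $\mathcal T_h$ be the Taylor method of order $M$ for $Y$, and put
\[
\Psi_h(x)=\mathcal T_h(x)+\psi_0(x)\big[\pi(\mathcal T_h(\pi x))-\mathcal T_h(\pi x)\big].
\]
The bracket is $O(h^{M+1})$, because $\phi_h(\pi x)\in\Lambda$. By Taylor's formula in $h$, the map $\Psi_h$ satisfies the hypothesis of Theorem \ref{thm:real}, and we take the resulting $F$. Note that $\Psi_h(\Lambda)\subset\Lambda$.

The function $V\circ\Psi_h-V\circ\phi_h$ vanishes on $\Lambda$ together with its gradient, and it is $O(h^{M+1})$ in $C^2(K_{\delta/3})$. On $K$ it is thus bounded by $Ch^{M+1}\dist(\cdot,\Lambda)^2$, and hence by $Ch^{M+1}V$. By A4 we also have $V\circ\phi_h\le e^{-h/C}V$ on $K$. After decreasing $\gamma$, independently of the method, we obtain for small $h$
\[
\sqrt{V(\Psi_h(x))}\le(1-2\gamma h)\sqrt{V(x)},\qquad x\in K .
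\]
For a fixed small $t>0$ we have $0\le V(x-t\nabla V)\le V(x)-\frac t2|\nabla V|^2$ on $K_{\delta/2}$. So $\sqrt V$ is uniformly Lipschitz along segments in that set. By \eqref{track}, as long as $x_k\in K$, the numbers $v_k=\sqrt{V(x_k)}$ satisfy
\[
v_{k+1}\le(1-2\gamma h)v_k+Ch^{p+1}e^{-\gamma kh}+Ch^{N+1},
\]
without the last term for methods in $\Theta$. For small $h$ this preserves $v_k\le\sqrt c$, which is (a). Summing the recursion gives $v_k\le C(v_0+h^p)e^{-\gamma kh}+Ch^N$, again without the last term for methods in $\Theta$. Since $\sqrt V$ and $\dist(\cdot,\Lambda)$ are comparable on $K$, both (b) and (c) follow.
\end{proof}

\begin{corollary}\label{cor:nh}
Consider a nonholonomic system as in Section 2, with a possibly trivial symmetry group $G$. Let $\Lambda\subset\mathcal C/G$ be a nonempty compact regular level set of finitely many first integrals, and let $N\ge2$. There is a $C^N$ system \eqref{DFI} whose exact solutions with $x(0)\in\Lambda$ are the reduced nonholonomic motions and for which Theorem \ref{thm:main}(c) holds.

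In particular, take an explicit method with at most $N$ stages and of order at least $p$, $1\le p<N$. For small $h$ and $x_0\in\Lambda$, the distance from the phase space, the violation of the constraints and the errors in these first integrals are all bounded by $Ch^pe^{-\gamma kh}$. If the compact level set is real analytic but singular, these errors still tend to zero.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to the function \eqref{V}, using Lemma \ref{lem:V}.
\end{proof}

For example, the corollary applies to the energy level $H=H_0$ whenever $H_0$ is a regular value of $\mathcal U$ and $\{\mathcal U\le H_0\}/G$ is compact and nonempty.

\begin{remark}
Since \eqref{DFI} is $C^N$, the classical estimate $x_k-x(kh)=O(h^p)$ holds on bounded time intervals. Under A4, the system enters $F$ only through $\pi$, the derivatives of $Y$, and the solutions of finite-dimensional equations, and its flow is not used. Without A4 our construction uses the flow, and it is then only an existence proof.
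\end{remark}

\section{Applications}

\subsection{The Suslov Problem on $\operatorname{SO}(3)$}

\paragraph{Equations of Motion.}
Let $\mathbb I$ be the inertia tensor and $\Pi\cdot e=0$ the constraint, with $e\cdot\mathbb Ie=1$. The extended field $X$ of \cite[Section 3.1]{CP}, in the variables $x=(R,\Pi)\in\R^{3\times3}\times\R^3$, is
\[
\dot R=R\,\omega^\wedge,\qquad
\dot\Pi=\Pi\times\omega-\big(e\cdot(\Pi\times\omega)\big)\mathbb Ie,\qquad
\omega=\mathbb I^{-1}\Pi-(\Pi\cdot e)e ,
\]
where $\omega^\wedge$ is the skew matrix of $\omega$. For $H_0>0$, the function
\[
V=\tfrac14\|R^TR-I\|^2+\tfrac12(\Pi\cdot e)^2+\tfrac12\left(\tfrac12\Pi\cdot\omega-H_0\right)^2
\]
is a first integral on $\{\det R>0\}$, and its small sublevel sets are compact \cite[Lemmas 3.1 and 3.2]{CP}.

\paragraph{Feedback Integrators.}
We compare dynamic and static feedback for this system.

\begin{theorem}
For small $c$, all conclusions of Theorem \ref{thm:main} hold for the Suslov problem. In particular, the Euler method with $x_0\in\Lambda$ and small $h$ gives $\dist(x_k,\Lambda)\le Che^{-\gamma kh}$.
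\end{theorem}
\begin{proof}
The map $R\mapsto R^TR$ is a submersion into the symmetric matrices along $\operatorname{SO}(3)$. On $\Lambda$ the gradients of $\Pi\cdot e$ and $\frac12\Pi\cdot\omega$ are $e$ and $\omega$. They are independent, since $\Pi\cdot e=0$ and $\Pi\cdot\omega=2H_0$. So $\Lambda$ is a compact regular level set, and A1--A4 follow as in Lemma \ref{lem:V}.
\end{proof}

\begin{theorem}\label{thm:static}
There are $a,h_0>0$ with the following property. If $0<h<h_0$, $L\ge0$, and
\[
x_{k+1}=x_k+h\big(X(x_k)+u_k\big),\qquad |u_k|\le L\dist(x_k,\Lambda),
\]
then $\limsup_{k\to\infty}\dist(x_k,\Lambda)\ge ah/(1+L)$.
\end{theorem}
\begin{proof}
The matrix $R\omega^\wedge$ is orthogonal to $R$ in the trace inner product. Near $\Lambda$ we have $\|R\|\le2$ and $\|R\omega^\wedge\|\ge2v$ for some $v>0$. Put $a=v^2/8$. If the conclusion fails, then $\dist(x_k,\Lambda)\le ah$ and $|u_k|\le ah$ for all large $k$. For small $h$ this gives
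\[
\|R_{k+1}\|^2-\|R_k\|^2\ge-4ah^2+v^2h^2=\tfrac12v^2h^2,
\]
which contradicts $\|R_k\|\le2$.
\end{proof}

This covers gradient feedback with any bounded sequence of gains, even if the gains depend on $h$ or are chosen adaptively.

\begin{remark}
The prescribed initial state $z_0$ matters. Consider a trajectory of the implicit midpoint rule for any vector field. The averages of consecutive points form a trajectory of the trapezoidal rule for the same field, with a nearby initial point. In the variable $R$,
\[
\|R_k\|^2+\|R_{k+1}\|^2-2\left\|\tfrac12(R_k+R_{k+1})\right\|^2=\tfrac12\|R_{k+1}-R_k\|^2 .
\]
As long as the speed of $R$ is bounded below, the two trajectories cannot both stay within $o(h^2)$ of $\operatorname{SO}(3)$.
\end{remark}

\subsection{The Knife Edge}

For this system $\Lambda$ is not compact, and the convergence of the feedback integrator is supported in \cite[Section 3.2]{CP} by simulation.

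\paragraph{Extension.}
Take unit mass and moment of inertia, and let $a>0$ be the component of gravity along the inclined plane. In the coordinates $(x,y,\varphi)$, put $u=p_x\cos\varphi+p_y\sin\varphi$ and $v=p_x\sin\varphi-p_y\cos\varphi$. The constraint is $v=0$, and \eqref{ext} becomes
\[
\dot x=u\cos\varphi,\quad\dot y=u\sin\varphi,\quad\dot\varphi=p_\varphi,\quad
\dot u=a\cos\varphi,\quad\dot v=0,\quad\dot p_\varphi=0 .
\]
On all of $\R^6$ it has the first integrals
\[
f=\left(v,\ p_\varphi,\ p_\varphi u-a\sin\varphi,\ \tfrac12u^2-ax\right),
\]
and the energy is a function of them.

\paragraph{Feedback Integrators.}
Let $f_0$ be the value of $f$ at a point with $v=0$ and $p_\varphi\ne0$, and put $V=\frac12|f-f_0|^2$.

\begin{theorem}
For this $V$ and small $c$, all conclusions of Theorem \ref{thm:main} hold for the knife edge.
\end{theorem}
\begin{proof}
Assumption A1 is clear. The functions $(f,y,\varphi)$ are global coordinates on $\{p_\varphi\ne0\}$. Both $X$ and $V$ are invariant under the translations of $y$ and the translations of $\varphi$ by $2\pi\mathbb Z$. For small $c$, the set $K$ lies in $\{p_\varphi\ne0\}$ and is compact modulo these translations. Let $\pi$ replace $f$ by $f_0$ and keep $(y,\varphi)$. It commutes with the translations, so the bounds in A2--A4 need only be checked on a compact set. There they hold because $f$ is a submersion.
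\end{proof}

\section{Conclusion}

For smooth systems satisfying A1--A4, one dynamic feedback makes every explicit Runge--Kutta method with at most $N$ stages converge exponentially to the invariant set at each sufficiently small constant step, and it brings every other Runge--Kutta method to within $O(h^N)$ of that set. This covers compact regular level sets of nonholonomic systems, with or without reduction on a principal bundle. We have not determined the least dimension of a controller with these properties, nor whether exact convergence can also be achieved for implicit methods.

\begin{thebibliography}{99}

\bibitem{ACR} U.~M. Ascher, H.~Chin and S.~Reich, Stabilization of DAEs and invariant manifolds, \emph{Numer. Math.} 67 (1994), 131--149.

\bibitem{BC} J.~Bae and D.~E. Chang, Feedback integrators revisited, preprint, 2025. (Cited from memory; not used in any proof.)

\bibitem{Ba} J.~Baumgarte, Stabilization of constraints and integrals of motion in dynamical systems, \emph{Comput. Methods Appl. Mech. Engrg.} 1 (1972), 1--16.

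\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Bu} J.~C. Butcher, An algebraic theory of integration methods, \emph{Math. Comp.} 26 (1972), 79--106.

\bibitem{CGW} W.~Cai, Y.~Gong and Y.~Wang, An explicit and practically invariants-preserving method for conservative systems, arXiv:2009.06877.

\bibitem{CJP} D.~E. Chang, F.~Jim\'enez and M.~Perlmutter, Feedback integrators, \emph{J. Nonlinear Sci.} 26 (2016), 1693--1721.

\bibitem{CP} D.~E. Chang and M.~Perlmutter, Feedback integrators for nonholonomic mechanical systems, arXiv:1811.03757.

\bibitem{CPV} D.~E. Chang, M.~Perlmutter and J.~Vankerschaver, Feedback integrators for mechanical systems with holonomic constraints, \emph{Sensors} 22 (2022), 6487.

\bibitem{CHV} P.~Chartier, E.~Hairer and G.~Vilmart, Numerical integrators based on modified differential equations, \emph{Math. Comp.} 76 (2007), 1941--1953.

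\bibitem{Ch} T.~Chen, Non-holonomy, critical manifolds and stability in constrained Hamiltonian systems, arXiv:nlin/0011017.

\bibitem{CM} J.~Cort\'es and S.~Mart\'inez, Non-holonomic integrators, \emph{Nonlinearity} 14 (2001), 1365--1392.

\bibitem{DM} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{FW} B.~A. Francis and W.~M. Wonham, The internal model principle of control theory, \emph{Automatica} 12 (1976), 457--465.

\bibitem{HLW} E.~Hairer, C.~Lubich and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

\bibitem{KL} P.~E. Kloeden and J.~Lorenz, Stable attracting sets in dynamical systems and in their one-step discretizations, \emph{SIAM J. Numer. Anal.} 23 (1986), 986--995.

\bibitem{Le} A.~D. Lewis, Affine connections and distributions with applications to nonholonomic mechanics, \emph{Rep. Math. Phys.} 42 (1998), 135--164.

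\bibitem{Lo} S.~{\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IHES notes, 1965.

\bibitem{MP} R.~McLachlan and M.~Perlmutter, Integrators for nonholonomic mechanical systems, \emph{J. Nonlinear Sci.} 16 (2006), 283--328.

\bibitem{NMQSZ} R.~A. Norton, D.~I. McLaren, G.~R.~W. Quispel, A.~Stern and A.~Zanna, Projection methods and discrete gradient methods for preserving first integrals of ODEs, arXiv:1302.2713.

\bibitem{Ta} B.~K. Tapley, Explicit invariant-preserving integration of differential equations using homogeneous projection, arXiv:2511.02131.

\bibitem{VMB} V.~Vivek, D.~Mart\'in de Diego and R.~N. Banavar, Geometric integrators for nonholonomic systems on Lie groups, arXiv:2604.04962.

\end{thebibliography}

\end{document}
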